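# Interactive Decision Making via Offline Estimation: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-efficient algorithms for bandits and reinforcement learning see their data only through an estimator. Foster, Han, Qian and Rakhlin (2024) turned this restriction into an information-theoretic model and asked what it costs in interactive decision making. We determine the worst-case cost. Suppose that each round has $k$ possible outcomes and that the offline oracle has in-sample squared Hellinger error $\beta$.

1. *Statistical complexity.* Every $n$-round algorithm that sees the outcomes can be simulated in $O(\beta n^{3/2}\min\{k,n\}^{1/2})$ rounds, efficiently and without knowledge of the model class. For every $k$ this is optimal up to logarithmic factors, even for computationally unbounded learners that know the class. Thus $\sqrt T$ regret becomes $T^{2/3}$ for Bernoulli bandits and $T^{3/4}$ for rich observations, and neither exponent can be improved.
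2. *Generalization and computation.* If the oracle is accurate in expectation over the learner's randomized decisions, then $O(\beta n)$ rounds suffice. For a finite class $\mathcal M$, this gives $O((\beta+\log|\mathcal M|)n)$ rounds with any in-sample oracle. The reduction is efficient for proper oracles. If one-way functions exist, it cannot be made efficient for improper ones.

## 1 Introduction

An interactive problem has a decision space $\Pi$, a set $\mathcal Y$ of $k\ge2$ outcomes, and an unknown model $M^\star:\Pi\to\Delta(\mathcal Y)$. An *unrestricted* $n$-round algorithm $\mathsf A$ draws a seed $\omega$. In round $i$ it chooses $\pi_i$ as a function of $(\omega,y_1,\dots,y_{i-1})$ and observes $y_i\sim M^\star(\pi_i)$. We write $P_{\mathsf A}^{M}$ for the law of the transcript $(\omega,y_1,\dots,y_n)$ in model $M$. This describes structured bandits, episodic reinforcement learning, partial monitoring and active learning.

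Many algorithms for these problems never inspect the outcomes. They pass them to an estimation routine and act on the fitted model (Foster and Rakhlin, 2020; Foster et al., 2021; Simchi-Levi and Xu, 2022). The most convenient routines, such as least squares and maximum likelihood, are *offline*: they promise accuracy on the decisions already made.

Foster et al. (2024) proposed studying such algorithms as a restricted model of computation. For a finite class $\mathcal M$, they showed that an offline oracle can replace an online one at the price of a factor $\log|\mathcal M|$ in the estimation error. Their reduction maintains a version space, and its guarantee is vacuous for large classes. They left the general power of offline oracles in decision making open. We address the following question.

> *If a task can be solved in $n$ rounds by looking at the data, how many rounds are needed when one can only look at offline estimators?*

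### 1.1 The Protocol: Oracle-Efficient Decision Making

Let $H^2(p,q)=\frac12\|\sqrt p-\sqrt q\|_2^2$. In round $t$, an *oracle-efficient learner* receives an estimator $\widehat M^t:\Pi\to\Delta(\mathcal Y)$ and plays a decision $\pi^t$. The outcome goes only to the oracle. One more estimator arrives after the last round.

**Definition 1.1** (Foster et al., 2024). An *offline oracle with parameter $\beta$* guarantees, for every $t$,
$$\sum_{s<t}H^2\big(\widehat M^t(\pi^s),M^\star(\pi^s)\big)\le\beta. \tag{1}$$
It is *proper* for a class $\mathcal M$ if its outputs lie in $\mathcal M$.

We take $\beta\ge1$ to be known. The oracle may use past decisions, past outcomes and private randomness. As in the lower bounds of Foster et al. (2024), it may also depend on $M^\star$, so (1) is all that the learner can rely on.

**Definition 1.2.** A learner *$\varepsilon$-simulates* $\mathsf A$ if, for every $M^\star$ and every oracle, the law of its output is within total variation distance $\varepsilon$ of $P_{\mathsf A}^{M^\star}$.

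A simulation solves every task that $\mathsf A$ solves, with additional failure probability at most $\varepsilon$.

### 1.2 Contributions

Throughout, let
$$\psi(n)=n^{3/2}\min\{k,n\}^{1/2}.$$

**Statistical complexity.** The standard simulation of samples by statistical queries (Feldman et al., 2017) translates into repeating every decision about $\beta n$ times, for $O(\beta n^2)$ rounds in total. We reduce this to $O(\beta\psi(n))$ in Theorem 3.1.

Our main result, Theorem 3.2, is a matching lower bound for every $k$. It concerns the task of finding an optimal decision, and it applies to all oracle-efficient learners, whether or not they work by simulation. To our knowledge, it is the first polynomial separation between raw data and offline oracles for learners that choose every decision and know the class.

**Generalization and computation.** The loss arises because (1) is an in-sample guarantee. Offline oracles with a random-design guarantee admit a linear simulation (Theorem 4.1). This gives a bound for finite classes in which $\beta$ and $\log|\mathcal M|$ add (Corollary 4.2). It also yields a computational separation between proper and improper oracles (Corollary 4.3).

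**Implications for regret.** Theorem 5.1 gives the corresponding worst-case regret rates. Each entry in the table is tight up to logarithmic factors.

| With the outcomes | With an offline oracle, $k=2$ | With an offline oracle, $k$ unbounded |
|---|---|---|
| $n$ rounds | $\beta n^{3/2}$ rounds | $\beta n^2$ rounds |
| $\sqrt T$ regret | $\beta^{1/3}T^{2/3}$ regret | $\beta^{1/4}T^{3/4}$ regret |

## 2 Preliminaries

Rewards are given by a known function $r:\mathcal Y\to[0,1]$. We write $g(\pi)$ for the mean reward under $M^\star(\pi)$ and $g^\star=\sup_\pi g(\pi)$. The regret is $\sum_t(g^\star-g(\pi^t))$.

We use that $H^2$ is convex, that $1-H^2(p,q)=\sum_y\sqrt{p(y)q(y)}$, and that $\mathrm{TV}\le\sqrt{2H^2}$.

The square root of the left side of (1) is a Euclidean distance. Hence, if $M^\star\in\mathcal M$, replacing $\widehat M^t$ by a nearest element of $\mathcal M$ makes the oracle proper and multiplies its error by at most four. We call this *projection*.

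**Organization.** Sections 3–5 state the results and Section 6 discusses them. Related work and all proofs are in the appendix.

## 3 Statistical Complexity of Oracle-Efficient Decision Making

### 3.1 Algorithm and Upper Bound

Learning a probability to precision $\delta$ from the oracle takes about $\beta/\delta^2$ rounds. To *sample* with that probability, however, precision $\delta$ is needed only a $\delta$ fraction of the time. Algorithm 1 uses this observation, following the series method of Devroye (1986).

**Algorithm 1** (Lazy sampling). *Input:* a decision $\pi$ and an accuracy $\eta\in(0,1)$. Set $J=\lceil\log_2(1/\eta)\rceil$, $L_{-1}\equiv0$ and $r_{-1}=1$. For $j=0,\dots,J$:

1. Play $\pi$ for $\lceil2\beta4^j\rceil$ rounds. Let $q_j$ be the latest estimate of $M^\star(\pi)$.
2. If $j<J$, set $L_j(y)=\max\{L_{j-1}(y),(\sqrt{q_j(y)}-2^{-j})_+^2\}$. If $j=J$, let $L_J$ be the distribution closest to $q_J$ in Hellinger distance among those that are pointwise at least $L_{J-1}$.
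3. Stop and return $y$ with probability $(L_j(y)-L_{j-1}(y))/r_{j-1}$. With the remaining probability, set $r_j=1-\sum_yL_j(y)$ and continue.

The distribution $L_J$ equals $\max\{L_{J-1},cq_J\}$ for a normalizing constant $c$, so every step is efficient.

**Theorem 3.1** (Main upper bound). *Let $\mathsf A$ be any unrestricted $n$-round algorithm and let $\varepsilon\in(0,1)$. Run $\mathsf A$, generating each outcome by Algorithm 1 with $\eta=\varepsilon/(2\sqrt n)$. This $\varepsilon$-simulates $\mathsf A$. Conditionally on the past, each call takes at most $192\varepsilon^{-2}\beta\psi(n)/n$ rounds in expectation. The expected total is therefore $O(\varepsilon^{-2}\beta\psi(n))$.*

### 3.2 Lower Bound

**Theorem 3.2** (Main lower bound). *Let $k\ge2$, $\beta\ge1$ and $\ell=\lceil256\ln(800\beta n^3)\rceil$. Suppose that $n\ge\ell^8$ and $18\ell^3/\sqrt n\le\Delta\le1/4$. There is a finite class $\mathcal M$, with at most $k$ outcomes and binary rewards, that has the following properties.*

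1. *In every model, optimal decisions have mean reward $\frac12+\Delta$. All other decisions have mean reward within $\Delta/2$ of $\frac12$.*
2. *An unrestricted $n$-round algorithm outputs an optimal decision with probability at least $1-e^{-\ell}$ in every model.*
3. *For every oracle-efficient learner that runs for $T\le\beta\psi(n)/\ell^{12}$ rounds, there are $M^\star\in\mathcal M$ and a proper oracle with parameter $\beta$ such that, with probability at least $0.9$, the learner neither plays nor outputs an optimal decision.*

For $k=2$ the instance is a Bernoulli bandit, and the oracle is also a square-loss regression oracle with parameter $2\beta$. The theorem also covers learners that call the oracle on subsets of past rounds, because (1) implies the same bound on every subset.

**Overview of the proof.** Consider $k=2$ and ignore logarithms. The decisions are the nodes of a binary tree of depth $n$ with random edge weights. Playing a node returns one of its children, with a bias of $1/\sqrt n$ against edges of positive weight. Following these outcomes from the root gives a path that is lighter than average by $\sqrt n$. The leaves at the ends of such paths are the optimal decisions.

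The oracle can misreport the weights on $B\approx\beta n$ of the rounds played. Forcing it to disclose one node costs $B$ rounds and saves $O(1)$ weight. This suggests that $B\sqrt n$ rounds are needed.

The difficulty is that $B\sqrt n\gg B$, so almost every explored weight must be reported correctly. A learner that could compare two paths of length $m$ would save $\sqrt m$ at once. The oracle must therefore conceal the *sums* along paths while disclosing nearly all their *terms*.

It does so by grouping explored edges into nested bundles and disclosing a fixed amount of weight in each bundle, slightly less than the mean. We represent weights as counts of Poisson points. What the learner sees of a bundle is then invariant under rescaling its points. This determines an exact conditional law (Lemma C.2), however the learner chose the bundle.

## 4 Generalization and Computational Complexity

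Suppose that the learner draws $\pi^t$ from a distribution $p^t$. A *random-design oracle with parameter $\beta$* guarantees, for every $t$,
$$\sum_{s<t}\mathbb E_{\pi\sim p^s}H^2\big(\widehat M^t(\pi),M^\star(\pi)\big)\le\beta. \tag{2}$$
This is still an offline guarantee, since it says nothing about the next distribution $p^t$.

**Algorithm 2** (Frontier sampling). *Input:* $\mathsf A$ and parameters $\lambda,T$. Draw the seed of $\mathsf A$ once. For a history $v\in\mathcal Y^{<n}$, let $\pi_v$ be the next decision of $\mathsf A$. For $t=1,\dots,T$:

1. Let $d_t(v)$ be the probability that $\mathsf A$ reaches $v$ in $\widehat M^t$, and let $\rho_t(v)=\sum_{s<t}d_s(v)\mathbf 1\{v\in F_s\}$.
2. Let $F_t$ be the set of histories that satisfy $\rho_t(v)<\lambda d_t(v)$ and have no proper prefix that does.
3. Run $\mathsf A$ internally in $\widehat M^t$. If it reaches some $v\in F_t$, play $\pi_v$. Otherwise play an arbitrary decision.

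Finally, output a fresh internal run of $\mathsf A$ in $\widehat M^t$, with the same seed, for a uniformly random $t\le T$.

The sets $F_t$ need not be stored. Membership along a single run can be computed from $O(nt)$ evaluations of the past estimators.

**Theorem 4.1.** *With a random-design oracle, $\lambda=224\beta/\varepsilon^2$ and $T=\lceil16\lambda n/\varepsilon\rceil=O(\beta n/\varepsilon^3)$, Algorithm 2 $\varepsilon$-simulates $\mathsf A$.*

**Corollary 4.2.** *If $M^\star$ lies in a known finite class $\mathcal M$, then any oracle satisfying (1) suffices to $\varepsilon$-simulate $\mathsf A$ in $O(\varepsilon^{-3}(\beta+\log(|\mathcal M|/\varepsilon))n)$ rounds. For a proper oracle, the reduction needs only the value $|\mathcal M|$ and polynomially many evaluations of $\mathsf A$ and of the estimators.*

In particular, the class in Theorem 3.2 must be large, with $\log|\mathcal M|\gg\beta$ whenever the separation is polynomial. Against efficient learners, the separation persists even when $\log|\mathcal M|\le\beta$.

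**Corollary 4.3.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $c>0$ and let $\beta=n^c$. For all large $n$ there is a class of Bernoulli bandits with $\log_2|\mathcal M_n|\le\beta$ such that the following hold.*

1. *With any proper oracle, a polynomial-time learner finds an optimal decision with probability at least $0.8$ in $O(\beta n)$ rounds.*
2. *For every polynomial-size family of learners running for at most $\beta n^{3/2}/\ell^{12}$ rounds, and all large $n$, some model and some improper oracle with polynomial-size outputs make the learner fail with probability at least $0.9$.*

## 5 Application to Regret Minimization

Define
$$\varphi(T)=\min\{\beta^{1/3}k^{1/6}T^{2/3},\ \beta^{1/4}T^{3/4}\}.$$

**Theorem 5.1.** *Let $T\ge\max\{\beta,2\}$.*

1. *Let $d\ge1$. Suppose that for every $n\le T$, some unrestricted $n$-round algorithm has expected regret at most $\sqrt{dn}$ on $\mathcal M$. Then an oracle-efficient learner has expected regret $O(\sqrt d\,\varphi(T)\log T)$ on $\mathcal M$.*
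2. *There is a class with at most $k$ outcomes that satisfies this hypothesis with $d=\operatorname{polylog}T$, on which every oracle-efficient learner has worst-case expected regret at least $\varphi(T)/\operatorname{polylog}T$. This holds even for proper oracles.*

The first part uses the given algorithms as black boxes. Unlike the reductions of Foster et al. (2024), it needs no version space, no online estimator and no solver for the Decision-Estimation Coefficient. The second part shows that their dependence on the size of the class cannot simply be removed.

## 6 Discussion

Offline density estimators suffice for every interactive task, with a polynomial overhead whose worst-case exponent is now known. The overhead beyond a factor of $\beta$ disappears when the estimator generalizes to fresh draws from the learner's past distributions.

Our bounds are worst-case over problems, and we have not optimized their logarithmic factors. We do not know the optimal overhead as a joint function of $n$, $k$, $\beta$ and $\log|\mathcal M|$. In particular, we do not know whether the smaller of the bounds in Theorem 3.1 and Corollary 4.2 is always tight.

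# Part I: Additional Discussion

## A Additional Related Work

**Offline oracles for structured problems.** Offline oracles give $\sqrt T$ regret for contextual bandits (Simchi-Levi and Xu, 2022) and for several families of MDPs (Qian et al., 2024; Hu et al., 2026). Qin and Zhang (2026) give a general sufficient condition for contextual bandits. These works use random-design guarantees together with structure in the problem.

**Statistical queries.** Ben-David and Dichterman (1998) and Feldman et al. (2017) simulate one-bit samples by statistical queries of a fixed tolerance. Chen and Rakhlin (2025) study decision making with such queries. In our model the learner pays for precision, and the oracle has a single error budget for the entire history. It must eventually correct most of its errors, which is the main obstacle to a lower bound.

**Sources of techniques.**

- Sampling by refining bounds only when necessary is classical (Devroye, 1986; Łatuszyński et al., 2011). Its cost analysis resembles that of randomized multilevel Monte Carlo (Rhee and Glynn, 2015).
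- Search in randomly weighted trees goes back to Karp and Pearl (1983). Our oracle combines heavy paths (Sleator and Tarjan, 1983), a merging schedule in the style of Munro and Paterson (1980), and a form of the independence between gamma sums and ratios (Lukacs, 1955).
- Algorithm 2 applies the known-state idea of R-max (Brafman and Tennenholtz, 2002) to the tree of histories. Related uses of simulated occupancies appear in Ross and Bagnell (2012) and Qian et al. (2024). Its counting step follows the burn-in argument of Xie et al. (2023).

# Part II: Proofs

## B Technical Tools

**Lemma B.1** (Foster et al., 2024, Lemma D.2). *Let $P,Q$ be laws of a sequence $X_1,\dots,X_n$, with conditional laws $P_i,Q_i$. Then*
$$H^2(P,Q)\le7\,\mathbb E_P\sum_{i=1}^nH^2\big(P_i(\cdot\mid X_{<i}),Q_i(\cdot\mid X_{<i})\big).$$

**Lemma B.2** (Heavy paths). *Place at most $S$ tokens on the nodes of a rooted tree, and let $\Lambda=1+\log_2S$.*

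1. *Each internal node can choose a preferred outgoing edge so that every root-to-leaf path leaves at most $\Lambda$ token-bearing nodes by a non-preferred edge.*
2. *For every $m\ge2$, one can form disjoint groups of $m$ tokens, each lying on a single downward path, with the following property. On every root-to-leaf path, all but at most $(m-1)\Lambda$ tokens belong to groups that lie entirely on that path.*

**Proof.** Let each node prefer a child whose subtree has the most tokens. The preferred edges partition the nodes into downward paths. Crossing a non-preferred edge at least halves the number of tokens in the current subtree. Hence a root-to-leaf path meets at most $\Lambda$ preferred paths that bear tokens, and it meets each in an initial segment. This proves the first claim.

For the second, group the tokens of each preferred path consecutively, starting from the top. An initial segment contains at most $m-1$ tokens outside its complete groups. ∎

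We also use the standard Chernoff bound for $X\sim\mathrm{Gamma}(N,1)$:
$$\Pr(|X-N|>a)\le2e^{-a^2/(4N)}\qquad(0\le a\le N). \tag{3}$$

## C Proofs from Section 3

### C.1 Proof of Theorem 3.1

Consider one call to Algorithm 1 and write $p=M^\star(\pi)$. By (1), $\|\sqrt{q_j}-\sqrt p\|_2\le2^{-j}$. For $j<J$, it follows that
$$\sqrt{p(y)}-2^{1-j}\le\sqrt{L_j(y)}\le\sqrt{p(y)}.$$
In particular $L_j\le p$, so the algorithm is well defined. Moreover,
$$r_j=\sum_y\big(p(y)-L_j(y)\big)\le\sum_y2\sqrt{p(y)}\,2^{1-j}\le4\sqrt k\,2^{-j}.$$
Since $p$ is feasible in the definition of $L_J$, we have $\|\sqrt{L_J}-\sqrt p\|_2\le2^{1-J}$. Thus $H^2(L_J,p)\le2\eta^2$.

Condition on the past and on all randomness used by the oracle and the environment. The estimates $q_0,\dots,q_J$ that the call would receive if it continued are now fixed. The call reaches level $j$ with probability $r_{j-1}$. It returns $y$ with total probability $\sum_j(L_j(y)-L_{j-1}(y))=L_J(y)$.

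Since $2^J\le2/\eta$, the expected length of the call is at most
$$3\beta\sum_{j=0}^J\min\{4^j,8\sqrt k\,2^j\}\le\min\Big\{\frac{16\beta}{\eta^2},\frac{96\beta\sqrt k}{\eta}\Big\}\le\frac{192\beta\psi(n)}{\varepsilon^2n}.$$

By convexity, the law of each simulated outcome, given only the preceding transcript, is within squared Hellinger distance $2\eta^2$ of the correct law. Summing out the outcomes from last to first shows that the two transcript laws satisfy
$$1-H^2\ge(1-2\eta^2)^n\ge1-\varepsilon^2/2.$$
Their total variation distance is therefore at most $\varepsilon$. ∎

### C.2 Concealing Path Weights in a Random Tree

Take the complete $b$-ary tree of depth $n$. Give each edge $e$ an independent Poisson process of intensity $1/b$ on $(0,\infty)$. Let $w_e$ be its number of points in $(0,1]$, and let $z_e=\mathbf 1\{w_e\ge1\}$. For a leaf $u$, let $W(u)$ be the sum of $w_e$ along the path to $u$.

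Consider the following game. In each round $t\le T$, a *player* names a node $v^t$. A *reporter*, who knows the processes, answers with a vector $\hat z^t$ indexed by the edges. At the end the player names one more node. Define
$$\mathrm{Err}_t=\sum_{s\le t}\#\{e\text{ leaving }v^s:\ \hat z^t_e\ne z_e\}.$$

**Proposition C.1.** *Let $n\ge b\ge2$ and $B,T\ge1$ be integers. Let $S=(T+1)(n+1)$, and let $\ell\ge256\ln(200S)$ be an integer. There is a reporter such that, against every deterministic player, the following hold with probability at least $0.97$:*

- *(a) $\mathrm{Err}_t\le2B\ell$ for every $t\le T$;*
- *(b) every named leaf $u$ satisfies $W(u)\ge\frac nb-\ell^3\big(\frac T{Bb}+\sqrt{n/b}\big)$.*

**Proof.** Put $\Lambda=1+\log_2S$, and note that $\Lambda\le\ell/100$ and $\ell\ge1000$. Define
$$D_j=Bb2^j\quad(j\ge0),\qquad N_j=\ell(4^j-2^j)\quad(j\ge1).$$

**The reporter.** The reporter holds a collection of disjoint sets of edges, called *items*. A level-0 item is a single edge. For $j\ge1$, a level-$j$ item is called a *bundle* and consists of $\ell b4^j$ edges on a common root-to-leaf path. Thus every bundle has $j\le\Lambda$ and $2^j\le\sqrt{n/b}$.

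The *tip* of an item is the lower endpoint of its lowest edge. An item lies on the path to a leaf exactly when its tip does.

The reporter may *release* an edge, after which it always reports $z_e$ correctly. Every unreleased edge has a *horizon* $h_e$, initially zero. Its points in $(0,h_e]$ are called *uncovered*. The report on an unreleased edge is 1 exactly when it has an uncovered point.

An internal node becomes *fresh* when it is first named. Before answering in round $t$, the reporter performs the following steps, breaking ties by a fixed rule.

1. **Select.** If $B$ divides $t$, apply Lemma B.2(1) to the fresh nodes. The preferred edge of each becomes a level-0 item, and its other edges are released. These nodes cease to be fresh.
2. **Test.** Suppose that $v^t$ has just been named for the $B$-th time and has an outgoing edge $e$ in some item. If the item has level 0, release it. If it is a level-$j$ bundle $\sigma$, replace $h_e$ by $\max\{h_e,(1+2^{2-j})s_\sigma\}$, with $s_\sigma$ defined in Step 3. If this uncovers a new point, release all of $\sigma$.
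3. **Merge.** For each $j$ such that $D_j$ divides $t$, in increasing order, apply Lemma B.2(2) to the tips of the level-$j$ items. Use groups of size $4\ell b$ if $j=0$ and of size 4 otherwise. Release the ungrouped items. Each group becomes a level-$(j+1)$ bundle $\sigma$. For each such bundle, increase $s$ from zero, replacing $h_e$ by $\max\{h_e,s\}$ for all $e\in\sigma$, until $\sigma$ has $N_{j+1}$ uncovered points. The final value of $s$ is the *threshold* $s_\sigma$.

Step 3 is well defined because $4N_j<N_{j+1}$.

For the analysis only, we add a *closing phase* after the game. Every internal node on the path to a named leaf that has never been fresh becomes fresh. We then run Step 1, followed by Step 3 for all $j$. No items remain afterwards. At most $S$ nodes are ever fresh, so at most $S$ bundles are ever formed.

Each node contributes at most one edge to the items. A round divisible by $D_j$ ends with no fresh nodes and no items of level at most $j$. This gives the following fact.

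> **(★)** At any moment, the nodes contributing edges to the level-$j$ items have been named at most $D_j$ times in total. The fresh nodes have been named at most $B$ times in total.

Any $B$ consecutive rounds include a multiple of $B$, so a node named for the $B$-th time is no longer fresh at Step 2. Hence every untested edge in an item leaves a node named fewer than $B$ times.

**Two conditional laws.** The reporter extends horizons only to predetermined values or to stopping times. By the strong Markov property, we have the following.

> **(★★)** Given everything the reporter has inspected, the processes of the unreleased edges beyond their horizons are independent Poisson processes.

The player learns less, since it never sees the positions of points. Let the *record* consist of the named nodes, the values $z_e$ of released edges, the results of the tests, and the sequence of edges on which points were uncovered. The reports, the player's moves and all groupings are functions of the record.

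**Lemma C.2.** *Condition on any record that ends with the formation of a level-$j$ bundle $\sigma$. At that moment, $X_\sigma=b^{-1}\sum_{e\in\sigma}h_e$ has law $\mathrm{Gamma}(N_j,1)$.*

*Proof.* The record determines $\sigma$. Every earlier item is either contained in $\sigma$ or disjoint from it. So the event that this record occurs is the intersection of an event about the processes on $\sigma$ and an independent event about the other processes.

Let $x\in(0,\infty)^{N_j}$ list the positions of the uncovered points of $\sigma$, in order of discovery. Every threshold used inside $\sigma$ is a coordinate of $x$. Hence every horizon inside $\sigma$, at every stage of the record, is zero or a maximum of fixed multiples of coordinates of $x$. No test inside $\sigma$ uncovered a point, since otherwise the tested edge would have been released.

The event about $\sigma$ therefore consists of exactly two requirements:

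- each coordinate of $x$ exceeds the horizon that its edge had after the preceding entry of the record;
- each $e\in\sigma$ has no other points up to its final horizon $h_e(x)$.

The first requirement defines a set $\mathcal C$ that is invariant under positive scaling. By the second, the conditional density of $x$ is proportional to
$$\mathbf 1_{\mathcal C}(x)\,e^{-X(x)},\qquad X(x)=b^{-1}\sum_{e\in\sigma}h_e(x).$$
The function $X$ is homogeneous of degree one, and $X(x)\ge\max_ix_i/b$. So the volume of $\{x\in\mathcal C:X(x)\le a\}$ is a finite constant times $a^{N_j}$. The density of $X_\sigma$ is thus proportional to $a^{N_j-1}e^{-a}$. ∎

**The thresholds concentrate.** Call a level-$j$ bundle *regular* if
$$1-\tfrac54\,2^{-j}\le s_\sigma\le1-\tfrac78\,2^{-j}. \tag{4}$$
By Lemma C.2, (3) and a union bound, all bundles satisfy $|X_\sigma-N_j|\le\ell2^j/8$ with probability at least $1-2Se^{-\ell/256}\ge0.99$. We show by induction on the order of formation that they are then all regular.

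The upper bound in (4) follows from $X_\sigma\ge\ell4^js_\sigma$.

For the lower bound, let $a=1-\frac542^{-j}$. Before $\sigma$ was formed, its untested edges had horizon at most $1-\frac742^{-j}<a$, by induction. Its tested edges had horizon at most 3. By (★), there are at most $D_{j-1}/B=b2^{j-1}$ tested edges. If $s_\sigma<a$, then
$$X_\sigma\le\ell4^ja+3\cdot2^{j-1}=N_j-\tfrac14\ell2^j+\tfrac322^j<N_j-\tfrac18\ell2^j,$$
which is a contradiction.

Regularity of the bundles formed so far has two consequences.

- All uncovered points of the current bundles lie in $(0,1]$. In particular, each level-$j$ bundle has weight at least $N_j$.
- An edge that passes its test has horizon at least $(1+4\cdot2^{-j})(1-\frac542^{-j})\ge1$, so its report is correct.

**Proof of (a).** Fix $t$ and condition on everything inspected so far. Suppose that all bundles so far are regular. A misreported edge is then unreleased and untested, and it has a point in $(h_e,1]$.

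By (★★), $\mathrm{Err}_t$ is at most a sum of independent variables in $[0,B]$. By (★), the contributions to its mean are at most:

- $B\cdot b\cdot\frac1b=B$ from the fresh nodes;
- $D_0/b=B$ from level 0;
- $D_j\cdot\frac542^{-j}/b=\frac54B$ from each level $j\ge1$.

The total is at most $B(2+\frac54\Lambda)\le B\ell/2$. Therefore $\mathbb E\,e^{\mathrm{Err}_t/B}\le e^{(e-1)\ell/2}\le e^\ell$, and $\mathrm{Err}_t>2B\ell$ has conditional probability at most $e^{-\ell}$. A union bound over $t$ adds at most $0.01$ to the failure probability.

**Proof of (b).** Write $\xi=T/(Bb)$. Define the *deficit* of a set of edges to be its size divided by $b$, minus its weight. A single edge has deficit at most $1/b$. When all bundles are regular, a level-$j$ bundle has deficit at most $\ell4^j-N_j=\ell2^j$.

There are at most $T/B$ tests. By (★★), a test in a regular level-$j$ bundle releases it with conditional probability at most $2^{2-j}/b$. Charge $\ell2^j$ when this happens. The expected total charge is at most $4\ell\xi$. With probability at least $0.99$, the total charge is at most $400\ell\xi$.

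Assume this bound and regularity, and fix a named leaf $u$. Each edge on its path was either released in Step 1 or became a level-0 item. In the second case, assign the edge to the last item that contained it and lay entirely on the path. These items are disjoint. Each was either released in Step 2, or went through Step 3 without joining a group lying on the path.

Lemma B.2 now bounds the deficit of the path as follows. The terms "$+1$" account for the closing phase.

| Part of the path | Total deficit at most |
|---|---|
| Edges released in Step 1 | $(T/B+1)\Lambda/b\le\Lambda(\xi+1)$ |
| Level-0 items released in Step 2 | $\xi$ |
| Bundles released in Step 2 | $400\ell\xi$ |
| Level-0 items at Step 3 | $(T/D_0+1)\cdot4\ell b\Lambda/b=4\ell\Lambda(\xi+1)$ |
| Level-$j$ bundles at Step 3, for each $j$ | $(T/D_j+1)\cdot3\Lambda\ell2^j=3\ell\Lambda(\xi+2^j)$ |

The last row sums over $j$ to at most $3\ell\Lambda(\Lambda\xi+2\sqrt{n/b})$. Since $\Lambda\le\ell/100$, $\ell\ge1000$ and $n\ge b$, the total deficit is at most $\ell^3(\xi+\sqrt{n/b})$. This proves (b).

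The three failure probabilities sum to at most $0.03$. ∎

### C.3 Proof of Theorem 3.2

**The models.** If $k\le3$, let $b=2$. Otherwise let $b=\min\{\lfloor k/2\rfloor,\lfloor n/(2304\ell^6)\rfloor\}$. Set
$$\theta=24\ell^3\sqrt{b/n},\qquad B=\Big\lfloor\frac{\beta b}{2\theta^2\ell}\Big\rfloor=\Big\lfloor\frac{\beta n}{1152\ell^7}\Big\rfloor.$$
Since $n\ge\ell^8$ and $\ell>1700$, we have $b\ge2$, $\theta\le\frac12$ and $B\ge1$. Also $b\ge\min\{k,n\}/(4608\ell^6)$ and $B\ge\beta n/(2304\ell^7)$. Hence
$$T\le\beta\psi(n)/\ell^{12}\le B\sqrt{bn}. \tag{5}$$
Finally $(T+1)(n+1)\le4\beta n^3$, so Proposition C.1 applies with this value of $\ell$.

The decisions are the nodes of the tree. Playing an internal node $v$ returns its child $a\in[b]$ with probability
$$p_z(a\mid v)=\frac{1-\theta z_{v,a}+\theta\bar z_v}{b},\qquad\bar z_v=\frac1b\sum_{a'}z_{v,a'}.$$
Call a leaf *good* if
$$W(u)\le(1-\theta/8)\frac nb=\frac nb-3\ell^3\sqrt{n/b}.$$
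A good leaf has a Bernoulli$(\frac12+\Delta)$ reward. Every other leaf has a Bernoulli$(\frac12)$ reward.

If $k\le3$, the outcome is a single bit, which at internal nodes serves as both child and reward. Its mean is within $\theta/4\le\Delta/2$ of $\frac12$. If $k\ge4$, the outcome is a pair consisting of a child and a reward. Internal nodes then have an independent fair reward bit, and leaves return a fixed child symbol. This construction produces finitely many models.

**The unrestricted algorithm.** Start at the root, follow the returned children, and output the leaf reached. Averaged over the Poisson processes, the $n$ weights on this walk are independent and identically distributed. For $i\ge1$, such a weight $w$ satisfies
$$\Pr(w=i)=\Pr(\mathrm{Poi}(1/b)=i)\Big(1-\theta+\theta\,\frac{1+(b-1)(1-e^{-1/b})}b\Big).$$
The factor in parentheses equals $1-\theta(1-\frac1b)e^{-1/b}\le1-\theta/4$. For $0<s\le\frac12$, it follows that
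$$\mathbb E\,e^{sw}\le1+(1-\theta/4)\big(e^{(e^s-1)/b}-1\big)\le\exp\Big(\frac{(1-\theta/4)s+3s^2}{b}\Big).$$
Taking $s=\theta/48$, the walk ends at a leaf that is not good with probability at most $\exp(-n\theta^2/(768b))\le e^{-2\ell}$.

Let $\mathcal M$ consist of the models in which the walk fails with probability at most $e^{-\ell}$. Claims 1 and 2 hold for this class. By Markov's inequality, the random model belongs to $\mathcal M$ with probability at least $1-e^{-\ell}$.

**The oracle.** Run the reporter on the learner's decisions. From a report $\hat z$, form the estimator that uses $p_{\hat z}$ at internal nodes and treats every leaf as not good. Project this estimator onto $\mathcal M$.

The result depends only on the report and the decisions. So a learner with a fixed seed that receives these estimators is a deterministic player in the game.

Suppose that the random model lies in $\mathcal M$ and that both conclusions of Proposition C.1 hold. By (5), every named leaf has weight at least $n/b-2\ell^3\sqrt{n/b}$. No named leaf is good, so the unprojected estimator is exact on all played leaves.

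At internal nodes, all child probabilities are at least $1/(2b)$. Hence
$$H^2\big(p_z(\cdot\mid v),p_{\hat z}(\cdot\mid v)\big)\le\frac b4\sum_a\big(p_z(a\mid v)-p_{\hat z}(a\mid v)\big)^2\le\frac{\theta^2}{4b}\sum_a(z_{v,a}-\hat z_{v,a})^2.$$
The in-sample error is thus at most $\frac{\theta^2}{4b}\cdot2B\ell\le\beta/4$ before projection, and at most $\beta$ afterwards.

The event just described has probability at least $0.97-e^{-\ell}>0.9$ over the processes and the learner's seed. Fix a realization of the processes for which its conditional probability is at least $0.9$. This fixes a model $M^\star\in\mathcal M$.

Let the oracle return the projected estimator whenever it satisfies (1), and $M^\star$ otherwise. This oracle is always valid and proper. On the event above it never uses the fallback, and the learner neither plays nor outputs a good leaf. ∎

## D Proofs from Section 4

**Proof of Theorem 4.1.** Fix the seed and any sequence of estimators satisfying (2). Let $d(v)$ be the probability that $\mathsf A$ reaches $v$ in $M^\star$, so that $\sum_vd(v)=n$.

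Let $\widehat Q_t$ and $Q_t$ be the laws of a run stopped upon reaching $F_t$, in $\widehat M^t$ and $M^\star$ respectively. Every history from which this run continues satisfies $d_t(v)\le\rho_t(v)/\lambda$. In round $s$, the learner selects $v\in F_s$ with probability $d_s(v)$. Lemma B.1 and (2) therefore give
$$H^2(\widehat Q_t,Q_t)\le\frac7\lambda\sum_v\rho_t(v)H^2\big(\widehat M^t(\pi_v),M^\star(\pi_v)\big)\le\frac{7\beta}\lambda.$$
Consequently, the laws of the complete runs differ in total variation by at most
$$\sqrt{14\beta/\lambda}+\sum_{v\in F_t}d_t(v).$$

We split the last sum into two parts. If $d_t(v)>4d(v)$, then $d_t(v)\le4(\sqrt{d_t(v)}-\sqrt{d(v)})^2$. These histories contribute at most $8H^2(\widehat Q_t,Q_t)\le56\beta/\lambda$.

For the other part, fix $v$ and consider the rounds with $v\in F_t$ and $d_t(v)\le4d(v)$. At the last such round, $\rho_t(v)<4\lambda d(v)$. So the sum of $d_t(v)$ over all these rounds is at most $(4\lambda+4)d(v)\le8\lambda d(v)$.

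Averaging over $t$, the total variation error is at most
$$\sqrt{14\beta/\lambda}+56\beta/\lambda+8\lambda n/T\le\varepsilon.\qquad∎$$

**Proof of Corollary 4.2.** After projection, which is unnecessary for a proper oracle, the estimators lie in $\mathcal M$ and have in-sample error at most $4\beta$.

Fix $M\in\mathcal M$ and let $Z_s=H^2(M(\pi^s),M^\star(\pi^s))\in[0,1]$. Let $\mu_s$ be its conditional mean. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s<t}(\mu_s/2-Z_s)$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-\varepsilon/2$,
$$\sum_{s<t}\mu_s\le2\sum_{s<t}Z_s+2\ln(2|\mathcal M|/\varepsilon)\qquad\text{for all }t\text{ and }M.$$
On this event, (2) holds with parameter $8\beta+2\ln(2|\mathcal M|/\varepsilon)$. The preceding proof applies to each sequence of estimators separately, so we may use it on this event with accuracy $\varepsilon/2$. ∎

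**Proof of Corollary 4.3.** Use the construction of Section C.3 with $b=2$ and $\Delta=1/4$, omitting the projection. Abort the experiment if a threshold would exceed 1, which never happens when all bundles are regular.

The experiment then uses only points in $(0,3]$. It uses them only by comparing a position with 1, or with one of $O(\log n)$ fixed multiples of another position. The tree has fewer than $2^{n+1}$ edges. By a union bound over edges and pairs of edges, with probability $1-o(1)$ no edge has more than $n$ points in $(0,3]$, and rounding all positions to $n^2$ bits changes no comparison.

Up to error $o(1)$, the experiment can therefore be run in polynomial time, given a random function that assigns $\operatorname{poly}(n)$ bits to each edge.

One-way functions imply pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). These are efficiently computable keyed functions that polynomial-size circuits cannot distinguish from random, for any input and output lengths polynomial in the key length. Replace the random function by one with a key of $\lfloor\beta\rfloor$ bits. Each key defines a model.

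The following two events can be decided efficiently, so their probabilities change by $o(1)$:

- $E_1$: the unrestricted walk ends at a good leaf;
- $E_2$: the experiment does not abort, $\mathrm{Err}_t\le2B\ell$ throughout, and the learner names no good leaf.

Let $\mathcal M_n$ consist of the models of those keys for which $E_1$ has probability at least $0.9$. All but an $o(1)$ fraction of keys qualify. Claim 1 follows from Corollary 4.2.

Since $\Pr(E_2)\ge0.97-o(1)$, some qualifying key gives $E_2$ probability at least $0.9$. Fix this key, and let the oracle fall back to $M^\star$ after an abort or whenever (1) would be violated. Its outputs are described by a short list of edges or by the key. This proves Claim 2. ∎

## E Proofs from Section 5

**Proof of Theorem 5.1.** Let $n_*(t)$ be the positive solution of $\beta\psi(n)=t$. Then $\varphi(t)=t/\sqrt{n_*(t)}$.

*Upper bound with constant probability.* Fix a horizon $t\le T$. Let $K_n$ be the bound on the expected length of a call in Theorem 3.1 with $\varepsilon=1/12$. Choose the largest integer $n\ge1$ with $12nK_n\le t$. If there is none, then $t=O(\beta)$ and any learner has regret $O(\varphi(t))$. Otherwise $n=\Omega(n_*(t))$.

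Simulate the given $n$-round algorithm, and then cycle through its $n$ decisions for the remaining time. Let $\Delta_i$ be the suboptimality of its $i$-th decision, let $m_i$ be the length of the $i$-th call, and let $G=12\sqrt{dn}$. Markov's inequality gives three bounds.

- We have $\sum_i\Delta_i\le G$ except with probability $2/12$, including the simulation error.
- We have $\sum_im_i\le t$ except with probability $1/12$.
- We have $\sum_im_i\Delta_i\mathbf 1\{\sum_{i'\le i}\Delta_{i'}\le G\}\le12K_nG$ except with probability $1/12$. Here we use that $\Delta_i$ and the indicator are determined before the $i$-th call.

When all three hold, the regret is at most $12K_nG+(t/n+1)G\le3tG/n$.

We thus have a $t$-round procedure whose regret is at most $R(t):=C\sqrt d\,\varphi(t)$ with probability at least $2/3$. Take $C$ large enough that $R(t)\ge\max\{1,\min\{t,\sqrt{2\beta t}\}\}$. By (1) and Cauchy–Schwarz, the latest estimator then determines the total mean reward of any set of at most $t$ past rounds to within $R(t)$.

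*Upper bound in expectation.* Use phases $i=0,\dots,\lfloor\log_2T\rfloor$, with $t_i=2^i$ and $V_{-1}=0$. In phase $i$, run the $t_i$-round procedure $\lceil2\log_2(2T)\rceil$ times in succession.

Abort a run as soon as the latest estimate of $\sum_s(V_{i-1}-g(\pi^s))$, summed over that run, exceeds $2R(t_i)$. For each completed run, subtract $R(t_i)$ from its estimated total reward and divide by $t_i$. Let $V_i$ be the maximum of these values and zero. Then $V_i\le g^\star$ always.

A run with regret at most $R(t_i)$ is never aborted, and it ensures that $V_i\ge g^\star-3R(t_i)/t_i$. With probability at least $1-1/T$, every phase contains such a run. On this event the phases last at least $T$ rounds in total, and every run in phase $i$ has regret at most
$$1+3R(t_i)+t_i(g^\star-V_{i-1})\le10R(t_i).$$
Since $R(t_i)\le(t_i/T)^{2/3}R(T)$, the regret over the first $T$ rounds is $O(R(T)\log T)$. The complementary event adds at most 1 to the expectation.

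*Lower bound.* Choose the least $n$ with $n\ge\ell^8$ and $T\le\beta\psi(n)/\ell^{12}$. Since $\beta\le T$, we have $n\le n_*(T)\operatorname{polylog}T$. Apply Theorem 3.2 with $\Delta=18\ell^3/\sqrt n$.

An unrestricted learner can follow the walk and then repeat its final leaf. At every horizon $t\le T$, its expected regret is at most
$$\tfrac32\Delta\min\{t,n\}+Te^{-\ell}\le28\ell^3\sqrt t.$$
On the other hand, every oracle-efficient learner has worst-case expected regret at least $0.9\,T\Delta/2\ge\varphi(T)/\operatorname{polylog}T$. ∎
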